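# Periodic orientation maps from a conserved ON/OFF imbalance in developing visual cortex

Claude

*Autonomous unpublished manuscript*

**Abstract.** In carnivores and primates, preferred orientation varies periodically across visual cortex, with about π pinwheels per squared period. Fumarola, Hein and Miller showed that Hebbian learning can produce orientation selectivity from monotone input correlations if the synapses of each afferent compete. Their maps, however, are low-pass, and they left open whether a synaptic model of this kind can produce periodic ones. We prove that it can, with monotone lateral interactions and with equations that treat ON and OFF cells identically. The deciding quantity is the difference between the total ON and OFF innervation, which the competition conserves. We construct the weak-noise limit of the nonlinear dynamics on the infinite plane, at a fixed distance from the instability threshold. With an imbalance, the map emerges band-pass and with pinwheel density π. A sharp spectral ring then persists through saturation, except possibly at isolated times. In the balanced state there is no ring at any time. For small imbalance and a suitable synaptic leak, the results apply at almost every point of the map-forming phase of the Gaussian model.

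## I. Introduction

Neurons in primary visual cortex (V1) are driven by ON-center and OFF-center cells of the lateral geniculate nucleus (LGN). The arrangement of these two kinds of input gives each neuron a preferred orientation. In carnivores and primates the preferences form a map whose power is concentrated near one wavelength, the column spacing $\Lambda$. The map contains pinwheels, points around which the preferred orientation turns by $\pm180^\circ$. In distantly related species, the number of pinwheels per area $\Lambda^2$ is close to $\pi$ [2].

Hebbian theories try to derive this architecture from synaptic plasticity. Miller's model [3] yields oriented receptive fields if the input correlations change sign with distance, but no such change was found in the developing LGN [4]. Fumarola, Hein and Miller [1] removed this obstacle. When each afferent conserves its total projection strength, monotone correlations and interactions suffice to break both rotation and translation symmetry, in a region of parameters that they call the T-phase.

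The maps of Refs. [1,3] are nevertheless low-pass. The periodic instability modulates the spatial phase of the receptive fields and leaves their orientation aperiodic. Ref. [1] accordingly asks for a bottom-up Hebbian model with band-pass maps, and for a link to the Landau-type theories that account for the number $\pi$.

Those theories postulate a band-pass instability of the orientation field itself. The emerging map is then Gaussian, and its pinwheel density tends to $\pi$ as its bandwidth shrinks [5,6]. Long-range interactions can stabilize a similar density [2,7]. Periodic maps have also been obtained in simulations with complex cells [8] or with adaptation and lateral inhibition [9], and from retinal mosaics [10]. Closest to the present work, Nakagama, Saito and Tanaka [11] reported that simulations of a different self-organization model give periodic maps when ON and OFF activities are unequal. We know of no proof that Hebbian synapses with monotone kernels can produce a periodic map, or the density $\pi$.

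Here we give such a proof. It uses a feature of the model of Ref. [1] that plays no role there. The conservation law fixes the difference between ON and OFF innervation, but does not require that difference to vanish. In the cat, OFF afferents are indeed known to dominate the representation of central vision [12].

## II. Results

### A. The model

Write the ON minus OFF synaptic strength from LGN position $\alpha$ to cortical position $x=\alpha+r$ as $A(r)\sigma(\alpha,r)$, where $A$ is the arbor density. Let $\langle u\rangle=\int A(r)u(r)\,dr$ and $Pu=u-\langle u\rangle$. We study

$$
\partial_\tau\sigma=P\,[\,L\sigma-g(\sigma)\,],\tag{1}
$$

$$
(L\sigma)(\alpha,r)=\iint I(\alpha+r-\beta-r')\,C(\alpha-\beta)\,A(r')\,\sigma(\beta,r')\,d\beta\,dr' .
$$

Here $I$ is the lateral interaction and $C$ is the difference between same-type and opposite-type input correlations. With $g=0$, this is the constrained equation of Ref. [1]. The odd function $g$ is a leak that steepens at large weights and keeps them bounded; an example is $g(\sigma)=\Gamma\sigma-(\Gamma-\gamma)\tanh\sigma$. Precise assumptions are collected in Appendix A.

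Equation (1) is symmetric under the exchange of ON and OFF, $\sigma\to-\sigma$. It conserves the **imbalance** $m=\langle\sigma(\alpha,\cdot)\rangle$ of each arbor, which we take to be the same for all $\alpha$.

We measure the orientation map with gratings of wavenumber $q$ and direction $e_\theta=(\cos\theta,\sin\theta)$. The steady-state response amplitude and the map are

$$
F_\theta(x)=\iint I(x-\alpha-r)A(r)\sigma(\alpha,r)e^{iqe_\theta\cdot\alpha}\,d\alpha\,dr,\qquad
z(x)=\oint|F_\theta(x)|^2e^{2i\theta}d\theta ,\tag{2}
$$

where $\oint$ denotes the average over the circle. The preferred grating direction is $\frac12\arg z$. A pinwheel is a nondegenerate zero of $z$, and its sign is that of the Jacobian. The power spectrum is the measure whose Fourier transform is $\mathbb E\,z(x)\overline{z(0)}$.

Development starts near an unstructured equilibrium $b$. Linearizing Eq. (1) about $b$ on perturbations $e^{ik\cdot\alpha}u(r)$ gives a Hermitian operator $M_k$. Let $\lambda(k)$ be the top of its spectrum. Our hypothesis expresses that the system is in the T-phase.

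> **(T)** Equation (1) has a bounded equilibrium $b=b(|r|)$ with $\langle b\rangle=m$ and $g'(b)\ge0$. The growth rate $\lambda(k)$ attains its maximum $\lambda>0$ at a single wavenumber $|k|=\omega>0$. There it is a simple eigenvalue, with negative second derivative in $|k|$.

Let $u_k$ be the normalized eigenfunctions on the ring $|k|=\omega$, and put $\Lambda=2\pi/\omega$. Let $W$ be Gaussian white noise on the ring, with total variance one and $dW(-k)=\overline{dW(k)}$. Writing $k=\omega e_{\theta_k}$, define

$$
\Psi(\alpha,r)=\int u_k(r)e^{ik\cdot\alpha}dW(k),\qquad
\psi_n(x)=\int e^{in\theta_k}e^{ik\cdot x}dW(k).
$$

The field $\psi_0$ is a real monochromatic random wave, and $\psi_2=-\omega^{-2}(\partial_1+i\partial_2)^2\psi_0$ is, up to a factor, its traceless Hessian. The term of $z[b+\Psi]$ that is linear in $\Psi$ equals $c\,\psi_2$, for a constant $c$ given in Eq. (A3). This constant vanishes when $b=0$.

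### B. Development from weak noise

Let $\sigma^\delta$ solve Eq. (1) with initial condition $b+\delta\xi$. The noise $\xi$ is bounded, homogeneous, isotropic and of finite range, and need not be Gaussian. Let $\delta\,d(\tau)$ be the root-mean-square size of the perturbation under the linearized dynamics. Let $T_\delta$ be the first time at which this size equals one.

**Theorem 1.** *Assume (T). There is a map $\Phi$, independent of the distribution of the noise, such that for every real $t$*

$$
\sigma^\delta(T_\delta+t)\longrightarrow\Phi(e^{\lambda t}\Psi)\quad\text{in law as }\delta\to0 .
$$

*The limit is a bounded solution of Eq. (1) for all $t\in\mathbb R$.*

The limit includes the fully nonlinear stage, and $\lambda$ need not be small. Let $z_t$ be its orientation map. The power spectrum of the map of $\sigma^\delta(T_\delta+t)$ converges weakly to that of $z_t$.

We count pinwheels at finite resolution. Let $n_h$ be the expected number, per area $\Lambda^2$, of pinwheels that have no other zero of $z$ within distance $h$.

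**Theorem 2.** *Assume (T).*

**(a) Emergence.** *Suppose $c\ne0$. Let $\delta\to0$ and $\tau\to\infty$ in any way such that $T_\delta-\tau\to\infty$. Then the map of $\sigma^\delta(\tau)$, divided by $c\,\delta\,d(\tau)$, converges in law to $\psi_2$, locally in $C^1$. Its normalized power spectrum converges weakly to the uniform measure on the ring $|p|=\omega$. Moreover,*

$$
\lim_{h\to0}\liminf n_h=\lim_{h\to0}\limsup n_h=\pi ,
$$

*and each sign of pinwheel contributes half.*

**(b) Maturation.** *For every real $t$, the power spectrum of $z_t$ is a uniform ring at $|p|=\omega$, of mass $|a(t)|^2$, plus an absolutely continuous part. The function $a$ is real-analytic. As $t\to-\infty$,*

$$
a(t)=c\,e^{\lambda t}+O(e^{2\lambda t}),
$$

*and the continuous part has mass $O(e^{4\lambda t})$. If $c\neq0$, the ring is therefore present at all times outside a discrete set. In that case pinwheels of both signs have positive density at every time.*

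**(c) Balance.** *If $b=0$, then $a(t)=0$ for all $t$. As $t\to-\infty$, the map $e^{-2\lambda t}z_t$ converges in mean square to a map with the spectral density (D1). This density diverges as $1/|p|$ at the origin whenever the principal mode, averaged over spatial phase, has an orientation bias.*

Part (a) is not confined to amplitudes that vanish with the noise. An equivalent statement is that for any tolerance there is an $S$ such that its conclusions hold, within that tolerance, throughout $S\le\tau\le T_\delta-S$. At the end of this interval the perturbation has size of order $e^{-\lambda S}$, however small $\delta$ is.

**Table I. The two kinds of map.**

| | Balanced ($b=0$) | Imbalanced ($c\ne0$) |
|---|---|---|
| Emerging map | quadratic in $\Psi$ | linear in $\Psi$, density $\pi$ |
| Emerging spectrum | continuous | ring at wavenumber $\omega$ |
| Ring at later times | absent | present, except at isolated times |

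### C. Monotone kernels suffice

In the Gaussian model, $A$, $I$ and $C$ have widths $\rho$, $\eta$ and $\zeta$, and $\mu^2=\eta^2+\zeta^2$. Let $\lambda^0(k)$ be the top growth rate for $g=0$. Let $\lambda_s\le\lambda^0(0)$ be the top growth rate among radial modes at $k=0$.

The T-phase is the set of parameters where $\max_k\lambda^0(k)>\lambda^0(0)$. For every $\mu/\rho$ it contains all sufficiently small $\eta/\zeta$. Ref. [1] finds that it approaches the region $\eta<\sqrt2\,\zeta$ when $\mu\gg\rho$.

**Theorem 3.**

**(i) Gaussian kernels.** *Fix $\mu/\rho$, and take any $\eta/\zeta$ in the T-phase outside a countable set. Suppose $\lambda_s<g'(0)<\max_k\lambda^0(k)$. Then (T) holds for all sufficiently small $|m|$, with $b=0$ when $m=0$. For small $m\ne0$, we have $c\neq0$ for all $q$ outside a discrete set.*

**(ii) General kernels and finite imbalance.** *Let $A$ have compact support, $\int I=1$, and $C(\alpha)=C_1(\alpha/\zeta)$ with $C_1(0)=1$. Suppose that $\hat I(1-\hat A^2)$ attains its maximum $\lambda_*$ at a single wavenumber $\omega_*$, nondegenerately. Suppose also that*

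$$
\mathcal D\hat I\ne\hat A\,\mathcal D(\hat I\hat A)\quad\text{at }\omega_*,\qquad\text{where }\mathcal Df(k)=f''(k)-f'(k)/k .
$$

*Take any $m\ne0$ with $0<g'(m)<\lambda_*$, and any sufficiently small $q>0$. Then (T) holds and $c\ne0$ for all large $\zeta$.*

The conditions on $A$ and $I$ in (ii) hold, for example, for every Gaussian $I$ and every Gaussian $A$ truncated at a large radius. The column spacing is then close to $2\pi\rho/\sqrt{\log(1+2\rho^2/\eta^2)}$.

## III. Discussion

Orientation preference is unchanged when ON and OFF are exchanged, so the map is an even function of the weights. In a balanced cortex it is built from products of an even number of unstable modes, and their wavevectors add up to a continuum. Theorem 2(c) shows that no odd saturation can restore the ring at any finite stage. An imbalance supplies a uniform background, and the product of that background with a single mode inherits the mode's wavelength.

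Competition within arbors thus has two roles. It moves the instability to a nonzero wavenumber, as Ref. [1] found. It also prevents the leak from erasing the background. Together these effects produce the band-pass orientation field that order-parameter theories assume.

The theory can be tested. To first order, the net ON minus OFF input to the cortex is modulated by a multiple of $\psi_0$. The earliest orientation map should therefore be proportional to the traceless Hessian of the ON/OFF domain map, with pinwheels at its umbilic points. This is the strongest possible coupling between orientation and cortical direction among the Gaussian ensembles of Ref. [6]. Equalizing ON and OFF innervation should remove the ring.

The results have limits. They concern weak noise about an unstructured equilibrium, and they use a leak. The density $\pi$ is proved for the emerging map. In the saturated map we prove that the ring and the pinwheels survive, but not that the ring carries most of the power or that the density stays near $\pi$. We make no claim about $t\to\infty$.

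## IV. Credits

The model and its Hermitian form come from Ref. [1]. The suggestion that ON/OFF inequality favors periodicity is due to Ref. [11]. The density of zeros of $\psi_2$ is a known random-wave computation [6,13], repeated below for completeness. Lemma 2 adapts Grenier's method of high-order approximate solutions [14]. Describing growth from weak noise by a nonlinear image of a Gaussian field goes back to Suzuki [15], and was made rigorous for the Allen–Cahn equation in Ref. [16].

# APPENDIX

## A. Model setup

**Kernels and leak.** The arbor $A$ is a radial probability density with finite third moment. The kernels $I$ and $C$ are real radial Schwartz functions. We write $\hat f(p)=\int f(r)e^{-ip\cdot r}dr$.

The function $g$ is odd, real on the real axis, and holomorphic in a strip around it. We assume that $g(\sigma)-\Gamma\sigma$ is bounded in that strip for some $\Gamma>2\|I\|_1\|C\|_\infty$. In particular, $g'$ and $g''$ are bounded on $\mathbb R$.

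**Spaces.** Let $H=L^2(A\,dr)$ and $H_0=PH$. Let $w(\alpha)$ be the probability density proportional to $(1+|\alpha|)^{-3}$. Put $X_p=L^p(w\,d\alpha\,A\,dr)$ and $X=X_2$. For a random field, $\|v\|_p^p=\mathbb E\|v\|_{X_p}^p$. The symbol $\lesssim$ hides constants independent of time and of $\delta$.

Translation by $\beta$ has norm at most $(1+|\beta|)^3$ on $L^p(w)$. Convolution with a kernel that is $O((1+|\beta|)^{-6})$ is therefore bounded. Since $|L\sigma|\le\|I\|_\infty\,|C|*\langle|\sigma|\rangle$, the right side of Eq. (1) is globally Lipschitz on each $X_p$. It generates a continuous flow $\mathcal U_t$, $t\in\mathbb R$.

Equation (1) can also be written

$$
\partial_\tau\sigma=-\Gamma(\sigma-m)+PL\sigma-P[g(\sigma)-\Gamma\sigma].
$$

The last term is bounded, and $PL$ has norm less than $\Gamma$ on $L^\infty$. Hence there is a constant $C_0$ such that

$$
\|\sigma^\delta(\tau)\|_\infty\le C_0\qquad(\tau\ge0,\ \delta\le1).\tag{A1}
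$$

By Cauchy–Schwarz, $F_\theta$ and its gradient are $O((1+|x|)^{3/2}\|\sigma\|_X)$. So $\sigma\mapsto z$ is a continuous quadratic map from $X$ to $C^1(D)$, for every closed disc $D$.

**Modes.** Put $V=g'(b)\ge0$ and $M=P(L-V)P$. On fields $e^{ik\cdot\alpha}u(r)$, the operator $L$ acts as

$$
(L_ku)(r)=\int K_k(r-r')A(r')u(r')\,dr',\qquad K_k(y)=\int I(\beta+y)C(\beta)e^{-ik\cdot\beta}d\beta .\tag{A2}
$$

Thus $M_k=M^0+PL_kP$ on $H_0$, where $M^0=-PVP\le0$. The kernel $K_k(y)$ is Schwartz in $k$, uniformly in $y$. Hence $L_k$ and its $k$-derivatives decay rapidly in Hilbert–Schmidt norm. In particular, the positive spectrum of $M_k$ is discrete, and $\limsup_{|k|\to\infty}\lambda(k)\le0$.

The antilinear map $u(r)\mapsto\overline{u(-r)}$ commutes with $M_k$. We choose $u_k$ invariant under it for $k=\omega e_0$, and obtain the other $u_k$ by rotation. Then $u_{-k}=\overline{u_k}$, so $\Psi$ is real. Since $(\lambda+V)u_k=L_ku_k+\text{const}$, the function $u_k$ is bounded. All the norms $\|\Psi\|_p$ are therefore finite.

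**Noise.** The field $\xi$ is real, measurable, bounded and centered, with $P\xi=\xi$. Its law is invariant under translations of $\alpha$ and under joint rotations of $(\alpha,r)$. Its restrictions to two sets of positions $\alpha$ are independent whenever the sets are more than a fixed distance apart. Its spectral density

$$
Q_k=\int\mathbb E[\xi(\alpha)\otimes\xi(0)]e^{-ik\cdot\alpha}d\alpha
$$

is a positive operator on $H_0$. It is continuous in trace norm and has integrable trace. We assume $(u_k,Q_ku_k)>0$ on the ring, so that the noise does not miss the fastest modes.

**The coupling constant.** Define the real quantities

$$
B=\hat I(q)\,\widehat{Ab}(q),\qquad G_k(p)=\hat I(p)\,\widehat{Au_k}(p).
$$

Equation (2) gives

$$
F_\theta[b]=Be^{iqe_\theta\cdot x},\qquad
F_\theta[\Psi]=e^{iqe_\theta\cdot x}\int G_k(k+qe_\theta)e^{ik\cdot x}dW(k).
$$

For real weights, $|F_\theta|^2=F_\theta F_{\theta+\pi}$. Hence $z[b]=0$, and the derivative $z'$ of $z$ at $b$ satisfies

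$$
z'\Psi=c\,\psi_2,\qquad c=2B\,\Theta(q),\qquad
\Theta(q)=\oint G_k(k+qe_\theta)e^{2i\theta}d\theta\,\Big|_{k=\omega e_0}.\tag{A3}
$$

## B. Linear growth

Let $y(\tau)=e^{\tau M}\xi$, so that $d(\tau)=\|y(\tau)\|_2$.

**Lemma 1.** *Let $2\le p<\infty$ and $\lambda_+>\lambda$.*

1. *$\|e^{\tau M}v\|_p\lesssim e^{\lambda_+\tau}\|v\|_p$ for all $\tau\geq0$ and all $v=Pv$.*
2. *$\tau^{1/4}e^{-\lambda\tau}d(\tau)$ has a finite positive limit, and $\|y(\tau)\|_p\lesssim d(\tau)$.*
3. *$y(\tau)/d(\tau)\to\Psi$ in law in $X$.*

*Proof.* Write $e^{\tau M}v=e^{\tau M^0}v+E_\tau*v$. The operator-valued kernel $E_\tau$ has Fourier transform

$$
\hat E_\tau(k)=\int_0^\tau e^{(\tau-s)M_k}PL_kP\,e^{sM^0}ds .
$$

Differentiating up to six times in $k$ by Duhamel's formula gives

$$
\|E_\tau(\alpha)\|\lesssim(1+\tau)^7e^{\lambda\tau}(1+|\alpha|)^{-6}.
$$

This bounds the semigroup on $L^p(w;H_0)$. To control the dependence on $r$, write the linear equation as $\dot v=-Vv+\langle Vv\rangle+PLv$ and use $V\ge0$:

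$$
|v(\tau,\alpha,r)|\lesssim|v(0,\alpha,r)|+\int_0^\tau\Big(\|v(s,\alpha)\|_H+\big(|C|*\|v(s)\|_H\big)(\alpha)\Big)ds.\tag{B1}
$$

Claim 1 follows.

The covariance of $y$ is

$$
\mathbb E[y(\tau,\alpha)\otimes y(\tau,0)]=\int e^{\tau M_k}Q_ke^{\tau M_k}e^{ik\cdot\alpha}\frac{dk}{(2\pi)^2}.
$$

Near the ring, $e^{\tau M_k}$ is $e^{\tau\lambda(k)}$ times the top eigenprojection, up to an error $O(e^{(\lambda-\epsilon)\tau})$ for some $\epsilon>0$. Away from the ring it is $O(e^{(\lambda-\epsilon)\tau})$. By isotropy, $(u_k,Q_ku_k)$ is constant on the ring. Laplace's method in $|k|$ now gives the asymptotics of $d$. It also shows that the covariance of $y/d$ converges in trace norm to that of $\Psi$. Since $d$ is continuous and positive,

$$
d(\tau)\asymp(1+\tau)^{-1/4}e^{\lambda\tau}\qquad(\tau\ge0).\tag{B2}
$$

With $\bar\lambda(k)=\max(\lambda(k),\lambda/2)$, the formula for $\hat E_\tau$ gives $\|\hat E_\tau(k)\|_{\rm HS}\lesssim e^{\tau\bar\lambda(k)}(1+|k|)^{-4}$. Plancherel's theorem, Fourier inversion and Laplace's method then yield

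$$
\int\|E_\tau(\alpha)\|^2d\alpha\lesssim d(\tau)^2,\qquad
\sup_\alpha\|E_\tau(\alpha)\|\lesssim(1+\tau)^{-1/4}d(\tau).\tag{B3}
$$

Tile the plane with squares larger than the range of the noise, and divide them into four classes of nonadjacent squares. Within a class, the contributions $Y_j$ of the squares to $(E_\tau*\xi)(0)$ are independent and centered. The Marcinkiewicz–Zygmund inequality in Hilbert space gives

$$
\Big\|\sum_j Y_j\Big\|_{L^p(H)}\lesssim\Big(\sum_j\|Y_j\|_{L^\infty(H)}^2\Big)^{1/2}\lesssim d(\tau).
$$

Together with (B1), this completes claim 2.

For $f\in X$, we can write

$$
(f,y/d)_X=o(1)+\int(f_\tau(\beta),\xi(\beta))_H\,d\beta .
$$

By (B3), $\int\|f_\tau\|_H^2\lesssim1$ and $\sup\|f_\tau\|_H\to0$. Joint cumulants of $\xi$ are bounded, and they vanish unless all positions lie within a bounded distance of one another. The $n$th cumulant of the integral is therefore $\lesssim\int\|f_\tau\|_H^n$, which tends to zero for $n\ge3$. The variance converges, so $(f,y/d)_X\to(f,\Psi)_X$ in law.

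Finally, expand in an orthonormal basis of $X$. The second moment of each coordinate converges, and $\mathbb E\|y/d\|_X^2=1=\mathbb E\|\Psi\|_X^2$. The tails of the expansion are thus uniformly small in mean square as $\tau\to\infty$. This proves claim 3. ∎

## C. Passage to the nonlinear regime

The deviation $v=\sigma-b$ satisfies

$$
\dot v=Mv+N(v),\qquad N(v)=-P[g(b+v)-g(b)-g'(b)v].\tag{C1}
$$

Since $g''$ is bounded, Hölder's inequality gives

$$
\|N(v)-N(\tilde v)\|_p\lesssim(\|v\|_{2p}+\|\tilde v\|_{2p})\,\|v-\tilde v\|_{2p}.\tag{C2}
$$

On the infinite plane, a random perturbation that is small on average need not be uniformly small. The next lemma therefore works with moments. It also applies to deterministic fields.

**Lemma 2.** *Fix $\lambda_-\in(\lambda/2,\lambda]$. There are $p_*<\infty$ and $\epsilon'>0$ with the following property. Let $u=Pu$ solve $\dot u=Mu$ on $[-S_0,0]$, with $\|u(t)\|_{p_*}\le Re^{\lambda_-t}$. For $0\le S\le S_0$, let $v^S$ solve (C1) with $v^S(-S)=u(-S)$. Then*

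$$
\|v^S(t)-u(t)\|_4\lesssim e^{2\lambda_-t}\qquad(-S\le t\le0),\tag{C3}
$$

$$
\|v^S(0)-v^{S'}(0)\|_2\lesssim e^{-\epsilon'S}\qquad(S\le S'\le S_0).\tag{C4}
$$

*The constants depend on $R$, but not on $S$, $S'$ or $S_0$.*

*Proof.* Choose $\lambda_+\in(\lambda,2\lambda_-)$ and put $\epsilon=2\lambda_--\lambda_+$. Let $K\ge\epsilon$ be a Lipschitz constant of $M+N$ for both $\|\cdot\|_2$ and $\|\cdot\|_4$. Choose $n\geq1$ with $(n+2)\lambda_-\ge K+1$. Set $p_*=2^{n+3}$ and $p_j=2^{-j}p_*$. Define

$$
v_0=u,\qquad v_{j+1}(t)=u(t)+\int_{-S}^te^{(t-s)M}N(v_j(s))\,ds .
$$

By Lemma 1, (C2) and $2\lambda_->\lambda_+$, induction on $j\le n$ gives

$$
\|v_j(t)\|_{p_j}\lesssim e^{\lambda_-t},\qquad
\|v_{j+1}(t)-v_j(t)\|_{p_{j+1}}\lesssim e^{(j+2)\lambda_-t}.
$$

Thus $v_n$ solves (C1) up to the residual $N(v_{n-1})-N(v_n)$, whose $\|\cdot\|_4$ norm is $O(e^{(n+2)\lambda_-t})$. This rate exceeds $K$, so Gronwall's inequality gives

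$$
\|v^S(t)-v_n(t)\|_4\lesssim\int_{-S}^te^{K(t-s)}e^{(n+2)\lambda_-s}ds\lesssim e^{(n+2)\lambda_-t}.\tag{C5}
$$

Summing the increments $v_{j+1}-v_j$ proves (C3).

Let $v_j'$ be the iterates started at $-S'$. We claim that on $[-S,0]$

$$
\|v_j(t)-v_j'(t)\|_{p_j}\lesssim e^{-\epsilon S}e^{\lambda_+t}.
$$

This is trivial for $j=0$. In the inductive step, the interval $[-S',-S]$ contributes at most a constant times

$$
\int_{-\infty}^{-S}e^{\lambda_+(t-s)}e^{2\lambda_-s}ds\lesssim e^{-\epsilon S}e^{\lambda_+t}.
$$

By (C2), the interval $[-S,t]$ contributes at most a constant times

$$
\int_{-S}^te^{\lambda_+(t-s)}e^{\lambda_-s}e^{-\epsilon S}e^{\lambda_+s}ds\lesssim e^{-\epsilon S}e^{\lambda_+t}.
$$

This proves the claim.

Put $\epsilon'=\epsilon/(K+1)$. At $t=-\epsilon'S$, the claim and (C5) give $\|v^S-v^{S'}\|_2\lesssim e^{-\epsilon S}$. Flowing on to $t=0$ costs a factor $e^{K\epsilon'S}$, which yields (C4). ∎

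**Proof of Theorem 1.** Apply Lemma 2 with $\lambda_-=\lambda$. Let $\mathcal E$ be the closed subspace of $X_{p_*}$ on which $Pv=v$ and $Mv=\lambda v$. By (C4), the limit

$$
\Phi(v)=\lim_{S\to\infty}\mathcal U_S(b+e^{-\lambda S}v)
$$

exists in $X$, uniformly on bounded subsets of $\mathcal E$. Thus $\Phi$ is continuous and commutes with translations and rotations. It also satisfies $\mathcal U_t\Phi(v)=\Phi(e^{\lambda t}v)$. Almost surely $\Psi\in\mathcal E$, and (C3) with Fatou's lemma gives

$$
\|\Phi(e^{\lambda t}\Psi)-b-e^{\lambda t}\Psi\|_4\lesssim e^{2\lambda t}\qquad(t\le0).\tag{C6}
$$

Now take $u^\delta(t)=\delta\,y(T_\delta+t)$ on $[-T_\delta,0]$. By Lemma 1 and (B2),

$$
\|u^\delta(t)\|_p\lesssim(1+|t|)^{1/4}e^{\lambda t}.
$$

So Lemma 2 applies with $\lambda_-=3\lambda/4$, uniformly in $\delta$. The solution started at $-T_\delta$ is the true deviation $\sigma^\delta(T_\delta+t)-b$. Therefore

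$$
\|\sigma^\delta(T_\delta)-\mathcal U_S(b+u^\delta(-S))\|_2\lesssim e^{-\epsilon'S}\qquad(S\le T_\delta).
$$

For fixed $S$, Lemma 1 gives $u^\delta(-S)\to e^{-\lambda S}\Psi$ in law. Letting first $\delta\to0$ and then $S\to\infty$ shows that $\sigma^\delta(T_\delta)\to\Phi(\Psi)$ in law. Applying $\mathcal U_t$ gives the result at every $t$.

The set $\{\|\sigma\|_\infty\le C_0\}$ is closed in $X$, so the limit inherits (A1). The maps $z$ are then uniformly bounded. Their correlation functions converge, and hence their power spectra converge weakly. ∎

## D. Spectrum and pinwheels: proof of Theorem 2

**Zeros of $\psi_2$.** We use the Kac–Rice theorem [17, Theorem 6.2 and Proposition 6.5]. Let $Z:\mathbb R^2\to\mathbb R^2$ be a smooth stationary Gaussian field such that $Z(0)$ has a density $p_Z$. Then its zeros are almost surely nondegenerate, and their intensity is $p_Z(0)\,\mathbb E[\,|\det\nabla Z(0)|\mid Z(0)=0]$.

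At a fixed point, $\psi_1,\psi_2,\psi_3$ are independent standard complex Gaussians, because $\mathbb E\psi_n\overline{\psi_l}=\delta_{nl}$ and $\mathbb E\psi_n\psi_l=0$ for $n,l\ge1$. Also $(\partial_1\pm i\partial_2)\psi_n=i\omega\psi_{n\pm1}$. The Jacobian of $\psi_2$ is therefore $\omega^2(|\psi_1|^2-|\psi_3|^2)/4$.

The difference of two independent unit exponential variables is symmetric and has mean absolute value one. Hence the two signs are equally frequent, and the total intensity is

$$
\frac1\pi\cdot\frac{\omega^2}{4}=\frac{\pi}{\Lambda^2}.
$$

**Part (a).** Put $t=\tau-T_\delta\to-\infty$. By (B2), $\delta\,d(\tau)\gtrsim e^{\lambda t}$. By (C3) with $\lambda_-=3\lambda/4$,

$$
\|\sigma^\delta(\tau)-b-\delta y(\tau)\|_4\lesssim e^{3\lambda t/2}=o(\delta\,d(\tau)).
$$

Also $\delta\,d(\tau)\to0$. Since $z$ is quadratic and $z[b]=0$,

$$
\frac{z[\sigma^\delta(\tau)]}{\delta\,d(\tau)}=z'\!\left(\frac{y(\tau)}{d(\tau)}\right)+o(1)
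$$

in mean square in $C^1(D)$. Lemma 1 and (A3) give convergence in law to $c\,\psi_2$. The first term on the right has bounded fourth moments, so the correlation function converges to $|c|^2J_0(\omega|x|)$. This proves the statement about the spectrum.

For the pinwheel count, use a Skorokhod representation to make the convergence almost sure in $C^1$ on a disc of radius larger than $1+2h$. Almost surely, $\psi_2$ has finitely many zeros there. They are all nondegenerate, and none lies on the unit circle or on the boundary of the larger disc. Every sufficiently $C^1$-close map has exactly one zero near each of them, of the same sign, and no other zeros.

Consider the number of $h$-isolated pinwheels in the unit disc. Eventually it is at least the number of $2h$-isolated zeros of $\psi_2$ there, and at most the number of all its zeros there. It is also bounded by a constant depending only on $h$. Taking expectations gives

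$$
n_{2h}[\psi_2]\le\liminf n_h\le\limsup n_h\le\pi .
$$

By monotone convergence, $n_{2h}[\psi_2]\to\pi$ as $h\to0$. The same argument applies to each sign separately.

**Part (b).** The bounded variable $z_t(x)$ is a function of $W$, and translation by $x$ multiplies $dW(k)$ by $e^{ik\cdot x}$. Its Wiener–Itô expansion [18] therefore has the form

$$
z_t(x)=\sum_{n\ge0}\int f_n(k_1,\dots,k_n)\,e^{i(k_1+\dots+k_n)\cdot x}\,dW(k_1)\cdots dW(k_n),
$$

with symmetric square-integrable kernels. The terms are orthogonal. The spectrum of the $n$th term is the image of $n!\,|f_n|^2$, times the uniform measure on $n$ copies of the ring, under $(k_1,\dots,k_n)\mapsto\sum k_j$. For $n\ge2$ this map has rank two outside a null set, so the image is absolutely continuous.

Rotating the weights by $\theta$ rotates the map and multiplies it by $e^{2i\theta}$. This forces $f_0=0$ and $f_1(k)=a(t)e^{2i\theta_k}$, where

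$$
a(t)=\mathbb E\big[z_t(0)\overline{\psi_2(0)}\big].
$$

The decomposition of the spectrum follows. By (C6) and (A3), $z_t=ce^{\lambda t}\psi_2+O(e^{2\lambda t})$ in mean square in $C^1(D)$. This gives both asymptotic statements.

The vector field of Eq. (1) is holomorphic and uniformly bounded on complex $L^\infty$ balls of a fixed radius around all real $\sigma$ with $\|\sigma\|_\infty\le C_0$. Each realization of the limiting solution therefore extends holomorphically to a complex disc around any real time. The radius of the disc and the bound on the extension are deterministic. The expression $\oint F_\theta F_{\theta+\pi}e^{2i\theta}d\theta$ is a bounded quadratic form on complex $L^\infty$, so $z_t(0)$ extends in the same way. Taking the expectation shows that $a$ is analytic. If $c\ne0$, then $a$ is not identically zero, and its zeros are isolated.

For the last assertion, let $O\subset\mathcal E$ be the set of $v$ such that the map of $\Phi(v)$ has a pinwheel of a given sign in the open unit disc. This set is open. Since $e^{-\lambda t}z_t\to c\,\psi_2$, we have $\mathbb P(e^{\lambda t}\Psi\in O)>0$ for very negative $t$.

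The support of a centered Gaussian measure on a separable Banach space is a linear subspace. Hence all the fields $e^{\lambda t}\Psi$ have the same support, and $O$ meets it. The probability is therefore positive for every $t$, and stationarity gives a positive density.

**Part (c).** If $b=0$, oddness of $g$ gives $\Phi(-v)=-\Phi(v)$. The map $z_t$ is then even in $W$, while $\psi_2$ is odd. So $a(t)=0$.

By (C6), $e^{-2\lambda t}z_t\to z[\Psi]$ in mean square. The limit is a double Wiener–Itô integral with kernel

$$
f(k,k')=\oint G_k(k+qe_\theta)\,G_{k'}(k'-qe_\theta)\,e^{2i\theta}d\theta .
$$

For $0<|p|<2\omega$, the equation $k+k'=p$ has one solution on the ring up to exchange. The Jacobian there is $\frac12|p|\sqrt{4\omega^2-|p|^2}$. The spectral density is therefore

$$
\frac{2\,|f(k,k')|^2}{\pi^2\,|p|\sqrt{4\omega^2-|p|^2}}\qquad(k+k'=p),\tag{D1}
$$

and it vanishes for $|p|>2\omega$. As $p\to0$, the modulus of $f$ tends to that of

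$$
f(k,-k)=\oint G_k(k+qe_\theta)^2e^{2i\theta}d\theta .
$$

This is twice the spatial mean of $z$ for the mode $\operatorname{Re}(e^{ik\cdot\alpha}u_k)$, which is the orientation bias in the statement. ∎

## E. Monotone kernels: proof of Theorem 3

### 1. Gaussian kernels

Normalize $\int I=C(0)=1$. Equation (A2) gives

$$
L_k=\frac{\zeta^2}{\mu^2}\,e^{-\chi|\kappa|^2}\,U_\kappa TU_\kappa^*,\qquad
\kappa=\frac{\zeta^2}{\mu^2}k,\qquad\chi=\frac{\eta^2\mu^2}{2\zeta^2}.
$$

Here $U_\kappa$ multiplies by $e^{i\kappa\cdot r}$, and $T$ is the operator on $H$ with kernel $e^{-|r-r'|^2/2\mu^2}$.

The operator $T$ is diagonalized in Refs. [1,19]. Its eigenvalues form a geometric sequence $\nu_0>\nu_1>\dots>0$. The top eigenspace is spanned by a centered Gaussian, and the next by $r_1$ and $r_2$ times that Gaussian.

**Simplicity.** Up to a positive factor, $PL_kP$ is unitarily equivalent to the compression of $T$ to the orthogonal complement of $f_\kappa=e^{-i\kappa\cdot r}$. Let $\nu(\kappa)$ be the top eigenvalue of this compression. Since $f_\kappa$ overlaps the top eigenfunction of $T$, we have $\nu(\kappa)<\nu_0$.

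A number $\nu\in(\nu_1,\nu_0)$ is an eigenvalue of the compression exactly when

$$
\big(f_\kappa,(\nu-T)^{-1}f_\kappa\big)_H=0,
$$

and its eigenspace is then spanned by $(\nu-T)^{-1}f_\kappa$. For $\kappa\ne0$, the function $f_\kappa$ overlaps the second eigenspace too. The left side then decreases strictly from $+\infty$ to $-\infty$ on this interval. Hence $\nu(\kappa)$ is simple and analytic for $\kappa\neq0$. A real multiple $u$ of the eigenfunction satisfies

$$
\nu u=1+U_\kappa TU_\kappa^*u .\tag{E1}
$$

As $|\kappa|\to\infty$, the overlap with the top eigenfunction tends to zero, so $\nu(\kappa)\to\nu_0>\nu(0)$. All sufficiently small $\chi$ therefore lie in the T-phase.

**A single nondegenerate ring.** Fix $\mu$ and $\rho$, so that $\chi$ parametrizes $\eta/\zeta$. With $s=|\kappa|^2$ and $\ell(s)=\log\nu(\kappa)$, we must maximize $\ell(s)-\chi s$. The function $\ell$ is bounded and continuous on $[0,\infty)$, and analytic for $s>0$. In the T-phase every maximizer is positive.

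The maximum value is convex in $\chi$, and each maximizer $s$ gives a subgradient $-s$. So the maximizer is unique for all but countably many $\chi$. A degenerate maximum makes $\chi$ a critical value of the analytic function $\ell'$, and there are only countably many such values. This proves (T) for $m=0$ and $b=0$, where $\lambda(k)=\lambda^0(k)-g'(0)$.

**The factor $\Theta$ does not vanish identically.** For $k=\omega e_0$, the function $p\mapsto G_k(k+p)$ is proportional to the Fourier transform of

$$
R(y)=e^{-ik\cdot y}\,(I*Au)(y).
$$

Thus $\Theta$ is entire. Up to a nonzero constant, it is the order-two Hankel transform of $R_2(s)=\oint R(se_\theta)e^{2i\theta}d\theta$.

By Cauchy–Schwarz, the last term in (E1) is $O(e^{-\epsilon|r|^2})$ for some $\epsilon>0$. Its product with $A$ is bounded by a Gaussian strictly narrower than $A$. Convolving with $I$, we obtain for some $\epsilon'>0$

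$$
R_2(s)=\nu^{-1}(I*A)(s)\,\big[-J_2(\omega s)+O(e^{-\epsilon's^2})\big].
$$

The Bessel function oscillates with amplitude of order $s^{-1/2}$, so $R_2\not\equiv0$. The Hankel transform is injective, so $\Theta$ has only isolated zeros. The decisive term is the constant in (E1), which is the Lagrange multiplier of the arbor constraint.

**Turning on the imbalance.** The operator $L_0$ is compact on bounded radial functions, because it maps bounded sets to equicontinuous, uniformly decaying families. Since $g'(0)>\lambda_s\geq0$, the operator $PL_0-g'(0)$ is injective on those functions of zero mean, and hence invertible.

The implicit function theorem now solves $P[L_0b-g(b)]=0$ with $b=mb_1+O(m^2)$ in the supremum norm, where $\langle b_1\rangle=1$. Consequently $g'(b)>0$, and $M_k$ changes by a $k$-independent operator of norm $O(m^2)$.

As $m\to0$, the growth rate $\lambda(k)$ converges uniformly. Near the ring, the simple top eigenvalue and its eigenfunction converge in $C^2$ as functions of $k$. So (T) persists, and

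$$
c/m\longrightarrow2\,\hat I(q)\,\widehat{Ab_1}(q)\,\Theta(q)\big|_{m=0}.
$$

The first two factors are entire and equal one at $q=0$. We can therefore fix a $q$ at which the limit is nonzero. For small $m\neq0$, $c$ is nonzero at that $q$. Being entire in $q$, it has only isolated zeros. This proves (i).

### 2. General kernels with long-range correlations

As $\zeta\to\infty$, dominated convergence in (A2) gives $K_k(y)\to\hat I(k)e^{ik\cdot y}$. The convergence is uniform in $k$ and for bounded $y$, and also holds for $k$-derivatives. Since $A$ has compact support, $L_k$ converges in norm, and $PL_0\to0$ on bounded functions.

Because $g'(m)>0$, the implicit function theorem gives a radial equilibrium $b$ that tends to $m$ uniformly on the support of $A$. The limit of $M_k$ is $-g'(m)$ plus an operator of rank at most one, whose eigenvalue and eigenfunction are

$$
\hat I(k)\big(1-\hat A(k)^2\big),\qquad u_k(r)\propto e^{ik\cdot r}-\hat A(k).
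$$

The limit satisfies the spectral conditions in (T). By the same perturbation argument as above, (T) holds for large $\zeta$.

In the limit, $B=m\hat I(q)\hat A(q)$ and

$$
G_k(k+p)\propto\hat I(k+p)\big[\hat A(p)-\hat A(k)\hat A(k+p)\big].
$$

At $p=0$, the function $\hat A(p)$ has value one, zero gradient and an isotropic Hessian. Taylor expansion therefore gives

$$
\Theta(q)\propto\frac{q^2}{8}\big[\mathcal D\hat I-\hat A\,\mathcal D(\hat I\hat A)\big](\omega_*)+O(q^4).
$$

For small $q>0$ the limit of $c$ is nonzero, which proves (ii).

Finally, consider Gaussian $I$ and $A$. The logarithm of $\hat I(1-\hat A^2)$ has negative second derivative in $k^2$, and its maximum occurs where $\hat A^2=\eta^2/(\eta^2+2\rho^2)$. The bracket above is then a positive multiple of

$$
\eta^2(\eta^2+2\rho^2)-(\eta^2+\rho^2)^2=-\rho^4\ne0 .
$$

Truncating $A$ at a large radius and renormalizing changes $\hat A$ only slightly in $C^2$, so both conditions are preserved. ∎
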